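# Learning Semantic Correspondences Reduces to Predicting Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Under ambiguous supervision, a sentence comes with $k$ candidate records, and the one it describes is never revealed. We show that recovering these alignments reduces, in polynomial time, to the unambiguous task of predicting the sentence from the candidates. The speaker may choose a record by an unknown rule that depends on all the candidates. The candidates may be correlated, and an unknown fraction of the sentences may describe none of them. Under explicit overlap, richness and stability conditions, our algorithm extracts the posterior law of the gold alignment from any accurate black-box predictor. Its running time depends on neither the number of sentences nor the number of records. We also prove that latent alignment models which predict the text well must align it well, with a linear transfer inequality, and we determine exactly how rich the language must be for alignments to be unique. No coherence assumption is made.

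## 1. Introduction

Pairs of sentences and formal meanings are expensive to produce. Texts accompanied by a description of the world are plentiful: commentaries come with game logs, and forecasts with measurements. In such corpora each sentence has several candidate records, and possibly none is right. Recovering the missing links is known as learning semantic correspondences (Chen & Mooney, 2008; Liang et al., 2009).

Bordes et al. (2010) approached this problem by *task-transfer*: train on a proxy task that needs no gold alignment, and prove that success carries over. Their proxy ranks records by how often they accompany a sentence. Transfer holds under *coherence*, which roughly says that the right records are the most frequent ones. They suggest that, without prior knowledge of the target, this ranking is all one can hope to learn. They leave open how to tune a system without gold alignments.

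Coherence is fragile, because the frequency of a record reflects the world as much as the language. We start from a different piece of prior knowledge: a sentence depends on the candidates only through the record it is about. The *choice* of that record may depend on all the candidates. This freedom is the main difficulty. A model can use its choice to carry information about other records, and so predict the text well with wrong alignments. Failures of this kind are documented for attention networks (Jain & Wallace, 2019; Pandey et al., 2022).

We show that a rich enough language removes the difficulty. If the alignments are stably determined when the speaker's rule is known, then they are stably determined, and efficiently computable from a predictor, when it is unknown.

- Any accurate predictor of the text, whatever its architecture, yields the alignments in polynomial time (Theorem 5). This also permits evaluation and tuning without gold data.
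- For latent alignment models, alignment error is bounded linearly by prediction error. The stability condition that we use is necessary for such a bound (Theorem 3).
- Alignments are unique when the sentence distributions of the records avoid every subspace of dimension $2k$. With $2k-1$ this is false, for every $k\ge2$ (Theorem 4).

Section 2 describes the data and Section 3 the tasks and conditions. Section 4 proves the transfer results, Section 5 gives the algorithm, and Section 6 compares with label ranking.

## 2. Learning Semantic Correspondences

### 2.1. Scenarios and Speakers

Sentences belong to a countable set $\mathcal X$. Throughout, $\|\cdot\|$ and $\mathrm{dist}$ refer to the norm of $\ell_1(\mathcal X)$, and all maps are measurable.

A candidate set, or *scene*, is a tuple $Y=(Y_1,\dots,Y_k)$ of records from standard Borel spaces, with $k\ge2$ and law $P$. We write $P_j$ for the law of $Y_j$ and $P_{-j}$ for that of the other records $Y_{-j}$. The gold alignment is $Z\in\{0,\dots,k\}$, where $Z=0$ means that the sentence is unrelated to the scene. Only the *scenario* $(X,Y)$ is observed.

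A *model* has three parts:

- a vector $\mu\ge0$ of unrelated sentences, whose mass $\eta=\|\mu\|\le1$ is the *mismatch rate*;
- a *speaker*, given by functions $\pi_j(y)\ge0$ of the whole scene with $\sum_{j=1}^k\pi_j=1-\eta$;
- a *language*, given by probability vectors $p_j(y_j)$ on $\mathcal X$.

The law of $(Z,X)$ given $Y=y$, and that of $X$ alone, are
$$m_0(y)=\mu,\qquad m_j(y)=\pi_j(y)\,p_j(y_j),\qquad F(y)=\sum_{j=0}^k m_j(y).$$
Coordinates are written $p_j(x|y_j)$, $F(x|y)$, and so on. The data follow a true model $(\mu,\pi,p)$. A competing model is written $(\mu',\pi',p')$, with corresponding $m'$, $F'$ and $\eta'$. No parametric form is assumed for either. Uniform speakers give the alignment rule of IBM Model 1 (Brown et al., 1993). General speakers give latent attention over separately encoded records (see Deng et al., 2018).

In the *complete regime*, every model has $\mu=0$. In the *incomplete regime*, $\mu$ and $\eta$ are unknown.

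### 2.2. Field Reports

In our running example, each record has $d$ binary fields and is uniformly distributed on $\{0,1\}^d$. A sentence about the record $u$ reports one field: it is $(i,u_i)$ for a uniform index $i$. There are exponentially many records, and each sentence is true of half of them.

## 3. Alignment and Ambiguous Supervision

### 3.1. Target Tasks

For any nonnegative estimate $\hat m=(\hat m_0,\dots,\hat m_k)$, define the *alignment error*
$$\Delta(\hat m)=\mathbb E\sum_{j=0}^k\|\hat m_j(Y)-m_j(Y)\|.$$
A *target task* has finitely many actions $a$ and a loss $\ell(a,Z)\in[0,1]$. Examples are naming the gold record, detecting that there is none, and the normalized Candidate Set Ranking of Bordes et al. (2010). The alignment error controls all of them.

**Lemma 1** *Fix a target task.*

*(i) Choosing $a$ to minimize $\sum_j\hat m_j(x|y)\ell(a,j)$ has risk at most $\Delta(\hat m)$ above the Bayes risk.*

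*(ii) Let $\hat q_j=\hat m_j/\sum_i\hat m_i$, taken uniform when the sum vanishes. The risk of any rule $a(X,Y)$ is within $2\Delta(\hat m)$ of $\mathbb E\sum_j\hat q_j(X|Y)\,\ell(a(X,Y),j)$.*

**Proof** Fix $(x,y)$. Let $\hat a$ be the chosen action and $a^*$ a Bayes action. By the choice of $\hat a$,
$$\sum_jm_j\big(\ell(\hat a,j)-\ell(a^*,j)\big)\le\sum_j(m_j-\hat m_j)\big(\ell(\hat a,j)-\ell(a^*,j)\big)\le\sum_j|m_j-\hat m_j|.$$
Also, $\sum_j|F\hat q_j-\hat m_j|=|F-\sum_j\hat m_j|\le\sum_j|m_j-\hat m_j|$, so $\sum_j|F\hat q_j-m_j|\le2\sum_j|m_j-\hat m_j|$. Sum over $x$ and average over $y$. □

The expectation in (ii) involves scenarios only. A good $\hat m$ therefore gives a validation score for any aligner, without gold data.

### 3.2. Conditions on the Supervision

**(A1) Overlap.** For each $j$, we have $C^{-1}P_j\otimes P_{-j}\le P\le C\,P_j\otimes P_{-j}$.

**(A2) Salience.** $\pi_j(y)\ge s>0$ for all $j\ge1$ and all $y$. In particular, $s\le1/2$.

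**(A3) Richness of order $D$.** For some $\sigma\in(0,1]$ and $\delta\ge0$, every $j$ and every linear subspace $W$ of dimension at most $D$ satisfy
$$\mathbb P\big(\mathrm{dist}(p_j(Y_j),W)<\sigma\big)\le\delta .$$

Overlap concerns the replacement of a single record. It allows $P$ to be far from a product measure.

Field reports are rich with $\sigma=1/16$ and $\delta=e^{-d/8}$ as soon as $d\ge40D$. Indeed, the ball of radius 2 in $W$ has a $\sigma$-net of size at most $65^D$. Any $p(u)$ within $\sigma$ of $W$ is within $2\sigma$ of a net point. Two records close to the same net point differ in at most $d/8$ fields. Hoeffding's inequality then bounds the probability by $65^De^{-d/4}\le e^{-d/8}$.

The last condition concerns the easier problem in which the speaker is *known*. Let $r_0\ge0$ be a vector, equal to zero in the complete regime, and let $r_j(y_j)\ge0$ be integrable vector-valued functions. Put
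$$m^r_0=r_0,\qquad m^r_j(y)=\pi_j(y)\,r_j(y_j),\qquad t(r)=\mathbb E\Big\|\sum_{j=0}^km_j^r(Y)-F(Y)\Big\|.$$

**(A4) Stability.** For some $\kappa\ge1$ and every such $r$,
$$\Delta(m^r)\le\kappa\big(t(r)+[\eta-\|r_0\|]_+\big).\tag{1}$$

The last term is needed because unrelated sentences can always be attributed to the records without changing $F$.

### 3.3. Categories of Stable Supervision

Call a record $y_j$ *silent* on $x$ if $p_j(x|y_j)=0$, as happens when $x$ is false of it.

**Proposition 2** *Assume (A1) and (A2). Then (A4) holds in each of these cases.*

*(a) For every $x$, with probability at least $q>0$, all records of the scene are silent on $x$. Then $\kappa=8kC/(qs^2)$ works, whatever the speaker.*

*(b) The speaker is $\pi_j=(1-\eta)\beta_j(y_j)/\sum_i\beta_i(y_i)$ with $1\le\beta_j\le\Lambda$, and each $Y_j$ is silent on each $x$ with probability at least $\theta>0$. Then $\kappa=31k\Lambda^2C/\theta$ works.*

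*(c) The regime is complete, and the only real functions with $\sum_j\pi_j(Y)g_j(Y_j)=0$ almost surely are the almost surely zero ones. Then some finite $\kappa$ works, whatever the language.*

Case (b) covers field reports, with $\theta=1/2$.

**Proof** Put $g_0=r_0-\mu$, $g_j=r_j-p_j$ and $h=g_0+\sum_{j\ge1}\pi_jg_j$. Let $t_x=\mathbb E|h(x|Y)|$, so that $\sum_xt_x=t(r)$, and let $\bar t=t(r)+[\eta-\|r_0\|]_+$. We have
$$\|g_0\|\le2\sum_x[g_0(x)]_++[\eta-\|r_0\|]_+.\tag{2}$$
Below, scalar expressions refer to a fixed sentence $x$. Note that $g_j\ge0$ at silent records.

(a) On silent scenes $h\ge g_0$, so $[g_0]_+\le t_x/q$. By (2), $\|g_0\|\le2\bar t/q$.

Let $\tilde Y$ be a scene conditioned to be silent, independent of $Y$. Then $s\,\mathbb E\sum_{i\ge1}g_i(\tilde Y_i)\le t_x/q+|g_0|$. Moreover,
$$s|g_j(Y_j)|\le|h(Y_j,\tilde Y_{-j})|+|g_0|+\sum_{i\ge1}g_i(\tilde Y_i),$$
and by (A1) the first term has mean at most $Ct_x/q$. Summing over $x$ gives $\mathbb E\|g_j\|\le6C\bar t/(qs^2)$. Adding these bounds proves (a).

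(b) Let $A=\sum_j\beta_j$ and $f_j=\beta_j\,(g_0+(1-\eta)g_j)$, which depends on $y_j$ only. Then $\sum_jf_j=Ah$ has mean absolute value at most $\tau=k\Lambda t_x$. Put $\bar f_j=\mathbb Ef_j$ and $\omega=C\tau/\theta$.

Replacing $Y_j$ by an independent copy and subtracting the two sums gives $\mathbb E|f_j-\bar f_j|\le2C\tau$. At silent records $f_j\ge\beta_jg_0$. Averaging over them,
$$\bar f_j\ge\bar\beta_jg_0-2\omega\quad\text{for some }\bar\beta_j\in[1,\Lambda].$$
Since $|\sum_j\bar f_j|\le\omega$, it follows that
$$[g_0]_+\le3\omega,\qquad\sum_j|\bar f_j|\le\omega+2k(\Lambda|g_0|+2\omega).$$
Sum over $x$ and put $\Omega=k\Lambda C\bar t/\theta$. By (2), $\|g_0\|\le6\Omega$, and hence $\sum_j\mathbb E\|f_j\|\le19k\Lambda\Omega$. Finally $\pi_jg_j=(f_j-\beta_jg_0)/A$ and $A\ge k$. Thus $\Delta(m^r)\le2\|g_0\|+19\Lambda\Omega\le31\Lambda\Omega$.

(c) It suffices to prove $\sum_j\mathbb E|g_j|\le\kappa\,\mathbb E|\sum_j\pi_jg_j|$ for real integrable $g_1,\dots,g_k$. If no $\kappa$ works, there are $g^n$ with $\sum_j\mathbb E|g_j^n|=1$ such that $h^n=\sum_j\pi_jg^n_j$ satisfies $\mathbb E|h^n|\le2^{-n}$.

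By (A1), almost every scene $B$ has $h^n(\cdot,B_{-j})\to0$ in $L^1(P_j)$ for all $j$. By Fatou's lemma, we can choose such a $B$ and a subsequence along which all the numbers $g_i^n(B_i)$ converge. Then
$$g_j^n=\frac{h^n(\cdot,B_{-j})-\sum_{i\ne j}\pi_i(\cdot,B_{-j})\,g_i^n(B_i)}{\pi_j(\cdot,B_{-j})}$$
converges in $L^1(P_j)$. The limit is nonzero and satisfies $\sum_j\pi_jg_j=0$, a contradiction. □

## 4. Transfer of Performance

### 4.1. Prediction Risk for Training

A *predictor* maps each scene $y$ to a probability vector $\hat F(y)$ on sentences. It can be trained on scenarios with the log-loss. Its *prediction error* is
$$\varepsilon(\hat F)=\mathbb E\|\hat F(Y)-F(Y)\|.$$
By Pinsker's and Jensen's inequalities, $\varepsilon(\hat F)^2$ is at most twice the excess log-loss.

### 4.2. Richness and Task-Transfer

**Theorem 3 (Richness implies transfer)** *Assume (A1)–(A4) with $D=4k$. Every model $(\mu',\pi',p')$ satisfies*
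$$\Delta(m')\le\frac{\kappa kC}{s}\Big(\frac{5\,\varepsilon(F')}{\sigma}+2\delta\Big)+\kappa\,[\eta-\eta']_+.$$
*Conversely, suppose that $\Delta(m')\le K(\varepsilon(F')+[\eta-\eta']_+)+K_0$ for every model. Then (1) holds with $\kappa=2K+1$, up to the additive term $K_0$.*

The conditions concern the true model only. The competing model is unrestricted.

**Proof** Write $e(y)=\|F'(y)-F(y)\|$ and $\varepsilon=\mathbb Ee(Y)$. Fix $j\ge1$. We place one record in two contexts: let $B$ be an independent scene and $\tilde Y=(Y_j,B_{-j})$.

Let $a,a'$ be the values of $\pi_j,\pi'_j$ at $Y$, and $\tilde a,\tilde a'$ their values at $\tilde Y$. Let $W$ be spanned by $\mu-\mu'$ and by $p_i(Y_i),p'_i(Y_i),p_i(B_i),p'_i(B_i)$ for $i\ne j$. Its dimension is at most $4k-3$. With $p=p_j(Y_j)$ and $p'=p'_j(Y_j)$,
$$\mathrm{dist}(ap-a'p',W)\le e(Y),\qquad\mathrm{dist}(\tilde ap-\tilde a'p',W)\le e(\tilde Y).$$
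Eliminating $p'$ gives
$$|a\tilde a'-\tilde aa'|\;\mathrm{dist}(p,W)\le e(Y)+e(\tilde Y).\tag{3}$$

The space $W$ is determined by $Y_{-j}$ and $B$. Given these, the law of $Y_j$ is at most $CP_j$. So $\mathrm{dist}(p,W)<\sigma$ has probability at most $C\delta$. Also $\mathbb Ee(\tilde Y)\le C\varepsilon$ and $|a\tilde a'-\tilde aa'|\le1$. Hence
$$\mathbb E|a\tilde a'-\tilde aa'|\le C(2\varepsilon/\sigma+\delta).$$
Define $b_j(Y_j)=\mathbb E[\tilde a'|Y_j]\,/\,\mathbb E[\tilde a|Y_j]$. The denominator is at least $s$, so averaging over $B$ gives
$$\mathbb E|\pi'_j(Y)-b_j(Y_j)\pi_j(Y)|\le\frac Cs\Big(\frac{2\varepsilon}\sigma+\delta\Big).$$

Take $r_0=\mu'$ and $r_j=b_jp'_j$. Then $\mathbb E\sum_j\|m'_j-m^r_j\|\le E$, where $E=(kC/s)(2\varepsilon/\sigma+\delta)$. Consequently $t(r)\le\varepsilon+E$. By (1),
$$\Delta(m')\le E+\kappa\big(\varepsilon+E+[\eta-\eta']_+\big),$$
which implies the first claim.

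For the converse, we normalize a given $r$ into a model. Set $p'_j=r_j/\|r_j\|$, chosen arbitrarily where $r_j=0$.

- If $\|r_0\|\le1$, take $\mu'=r_0$, and take $\pi'_j$ proportional to $\pi_j\|r_j\|$ with total $1-\|r_0\|$. Use equal weights if all these products vanish.
- If $\|r_0\|>1$, take $\mu'=r_0/\|r_0\|$ and $\pi'=0$.

In both cases,
$$\sum_j\|m'_j-m^r_j\|=\Big|1-\sum_j\|m_j^r\|\Big|\le\Big\|F-\sum_jm_j^r\Big\|.$$
Thus $\varepsilon(F')\le2t(r)$ and $\Delta(m^r)\le\Delta(m')+t(r)$, while $[\eta-\eta']_+=[\eta-\|r_0\|]_+$. □

For models that predict perfectly, the required order of richness can be found exactly. Say that the language *avoids dimension $D$* if $\mathbb P(p_j(Y_j)\in W)=0$ for all $j$ and all subspaces $W$ of dimension at most $D$.

**Theorem 4 (Sharp threshold)** *Assume (A1), (A2) and (A4).*

*(i) In the complete regime, if the language avoids dimension $2k$, then $F'=F$ implies $m'=m$ almost surely.*

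*(ii) In the incomplete regime, if it avoids dimension $2k+1$, then $F'=F$ implies $\eta'\le\eta$, with equality only if $m'=m$ almost surely.*

*(iii) For every $k\ge2$, statement (i) is false with $2k-1$ in place of $2k$. There is a counterexample with independent records and $\Delta(m')\ge1/16$.*

**Proof** (i) and (ii). Condition (A1) passes to marginals, so by induction $P$ has the same null sets as $\prod_jP_j$. For almost sure statements we may therefore take the records independent.

Fix $j$ and $i\ne j$, and obtain $\tilde Y$ from $Y$ by resampling $Y_i$ alone. In the derivation of (3), the two contexts now share all but one record. So $W$ has dimension at most $2k$, or $2k+1$ if $\mu'\ne\mu$. It is independent of $Y_j$, and thus almost surely does not contain $p_j(Y_j)$.

By (3), $\pi'_j/\pi_j$ takes the same value at $Y$ and $\tilde Y$. Resampling each $i\ne j$ in turn shows that this ratio is almost surely a function $b_j(Y_j)$. Hence $m'=m^r$ with $r_0=\mu'$, $r_j=b_jp'_j$ and $t(r)=0$. By (1), $\Delta(m')\le\kappa[\eta-\eta']_+$, which gives both claims.

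(iii) Take $2k$ sentences, and write vectors as two blocks of length $k$. Record $j$ contains a probability vector $u_j\in\mathbb R^k$ and a number $o_j$. Record $k$ also contains a probability vector $w\in\mathbb R^k$. All are independent:

- $u_j$ is uniform on a small ball of the simplex near its $j$-th vertex;
- $w$ is uniform on a small ball of the simplex around its centre;
- $o_j$ is uniform on $[2,3]$ for $j<k$, and $o_k$ is uniform on $[1,2]$.

Choose the balls so that the $u_j$ always form a basis and $w=\sum_j\alpha_ju_j$ with $\alpha_j\ge1/(2k)$. Note that $\sum_j\alpha_j=1$. Let $A=\sum_j\alpha_j(1+o_j)\in[2,4]$. The true model is
$$p_j=\frac{(u_j,\,o_ju_j)}{1+o_j},\qquad\pi_j=\frac{\alpha_j(1+o_j)}A\ge\frac1{4k}.$$
The competing model is
$$p'_j=(0,u_j),\quad\pi'_j=\frac{\alpha_j(o_j-o_k)}A\quad(j<k),\qquad p'_k=\frac{(w,\,o_kw)}{1+o_k},\quad\pi'_k=\frac{1+o_k}A.$$
Both give $F=(w,\sum_j\alpha_jo_ju_j)/A$. The competitor attributes the whole first block to record $k$, so $\Delta(m')\ge\mathbb E\sum_{j<k}\alpha_j/A\ge1/16$.

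A nonzero linear form, applied to $(u,ou)$, is a nonzero polynomial on the simplex times an interval. The language therefore avoids dimension $2k-1$.

It remains to check (A4), for which we use Proposition 2(c). Suppose that $\sum_j\pi_jg_j=0$ and put $f_j=(1+o_j)g_j$, so that $\sum_j\alpha_jf_j=0$. Given $Y_{-1}$, define a linear form $\varphi$ on $\mathbb R^k$ by $\varphi(w)=0$ and $\varphi(u_j)=f_j$ for $j\ge2$. Then $f_1=\varphi(u_1)$ for almost every $Y_1$. This identity determines $\varphi$ from the function $f_1$, so $\varphi$ is almost surely independent of $Y_{-1}$. Since it vanishes at almost every $w$, it is zero. All the $g_j$ vanish. □

**Related Work** Cour et al. (2011) and Liu & Dietterich (2014) prove guarantees when the true label is always a candidate and no wrong label always accompanies it. Like coherence, this makes the true label the most frequent candidate.

The closest generative analysis is that of Katz-Samuels et al. (2019). They recover finitely many jointly irreducible, hence linearly independent, class distributions from mixtures with known supports and unknown weights, given a sample from each mixture. Our silence conditions are in the spirit of their irreducibility. Here there may be far more records than dimensions, and no scene need occur twice.

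The use of excluded covariates to identify mixtures is well established in econometrics (Henry et al., 2014; Compiani & Kitamura, 2016; see also Kitamura & Laage, 2018). Independence of $2k$ vectors is a familiar condition in sparse dictionary learning (Hillar & Sommer, 2015). Brunner et al. (2020) relate the uniqueness of attention weights to dimension when the value vectors are fixed. Our contributions are the transfer inequality and sharp threshold when both weights and values are unknown functions, and the following algorithm.

## 5. Alignment from an Arbitrary Predictor

Theorem 3 requires fitting a latent-variable model. We now start from any predictor $\hat F$, which need not contain an alignment variable. Querying a language model on perturbed contexts is a known way to attribute its outputs (Cohen-Wang et al., 2024). We show that suitable queries recover the *gold* alignments.

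The algorithm may draw scenes from $P$, draw a sentence from $\hat F(y)$, and evaluate $\hat F(x|y)$. Each such call and each real arithmetic operation counts as one step.

**Theorem 5 (Alignment reduces to prediction)** *Let $\gamma\in(0,1)$ and $H=kC\kappa/(s\sigma\gamma)$. There are $D=O(k^2\log H)$, $\varepsilon_0=H^{-O(1)}$ and a randomized algorithm with the following property. Assume (A1)–(A4) with this $D$ and with $\delta\le\varepsilon_0$, and let $\varepsilon(\hat F)\le\varepsilon_0$. Given a scenario $(x,y)$, the algorithm returns nonnegative numbers $\hat m_0(x|y),\dots,\hat m_k(x|y)$ in $H^{O(1)}$ steps, and*
$$\mathbb E\,\Delta(\hat m)\le\gamma.$$
*It needs only the regime and the numbers $k,C,s,\sigma,\kappa,\gamma$. All implied constants are absolute.*

### 5.1. Parameters and Convex Subroutines

Set
$$\xi=\frac{\gamma s^4}{270\,\kappa^2k^3C},\qquad\zeta=\frac{5k\xi}s,\qquad\rho=\frac{\xi s\sigma}{12}.$$
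Let $n$ be the least positive integer with $2^n>(1+4n/(s\rho))^{k+1}$, so that $n=O(k\log H)$. Set
$$T=\lceil n/\xi\rceil,\qquad D=(k+1)(n+2),\qquad\varepsilon_0=\frac{\xi s\rho}{2kCTn}.$$
Write $e(y)=\|\hat F(y)-F(y)\|$. Note that $\mathbb Ee(Y)\le\varepsilon_0\le\zeta$.

We use the standard guarantee for averaged projected stochastic subgradient descent, or SGD (Nemirovski et al., 2009). Consider minimizing the mean of random convex $L$-Lipschitz functions on a box of Euclidean diameter $R$. After $N$ steps, the expected suboptimality is at most $RL/\sqrt N$.

This allows $\ell_1$ regression without enumerating sentences. For probability vectors $Q_1,\dots,Q_M$ with average $\bar Q$,
$$\Big\|\sum_i\lambda_iQ_i\Big\|=\mathbb E_{x\sim\bar Q}\frac{|\sum_i\lambda_iQ_i(x)|}{\bar Q(x)}.$$
On a box inside $[-1/s,1/s]^M$, the integrand is convex, $M$-Lipschitz and at most $M/s$. SGD, with Markov's and Hoeffding's inequalities, thus gives a *solver* running in time polynomial in $M$ and $H$. It returns a point of the box and an estimate of the minimum. Except with probability $\xi/T$, both the estimate and the value at the point are within $\rho$ of the minimum.

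Importance-sampled regression on a small family of conditional distributions is also used to learn low-rank language models (Liu & Moitra, 2025). The counting argument below is of the eluder-dimension type (Russo & Van Roy, 2013).

### 5.2. Recovering the Speaker

Draw a *base scene* $B\sim P$, and define
$$G_j(y_j)=F(y_j,B_{-j}),\qquad a_j(y_j)=\pi_j(y_j,B_{-j}),\qquad c_j(y)=\frac{\pi_j(y)}{a_j(y_j)}.$$
The $c_j$ describe the speaker up to one scale factor per record, and $\sum_jc_j\le1/s$.

Let $W_0$ be the span of $\mu,p_1(B_1),\dots,p_k(B_k)$. Then $G_j-a_jp_j\in W_0$, so
$$R(y):=F(y)-\sum_jc_j(y)G_j(y_j)\in W_0,\qquad\|R(y)\|\le2/s.\tag{4}$$
Thus $c(y)$ is a vector of regression coefficients modulo the unknown space $W_0$. We build a small dictionary to stand in for that space.

Let $\hat G_j(y_j)=\hat F(y_j,B_{-j})$. For a list $\mathcal U$ of probability vectors, let $[\mathcal U]$ be the set of their combinations with coefficients in $[-1/s,1/s]$. To *test* a scene $y$, run the solver on
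$$\min_{c\in[0,1/s]^k,\ u\in[\mathcal U]}\Big\|\hat F(y)-\sum_jc_j\hat G_j(y_j)-u\Big\|.\tag{5}$$

**Preprocessing.** Start with $\mathcal U$ empty. Draw $\nu$ uniformly from $\{0,\dots,T-1\}$, and test $\nu$ fresh scenes in turn. *Keep* a scene $y$ if its estimated minimum exceeds $3\rho$ and fewer than $n$ scenes have been kept. In that case, append $\hat F(y),\hat G_1(y_1),\dots,\hat G_k(y_k)$ to $\mathcal U$.

**Query.** Test $y$ and return the coefficient vector $\hat c(y)$.

**Lemma 6** *For an independent scene $Y\sim P$, we have $\mathbb E\sum_j|\hat c_j(Y)-c_j(Y)|\le\zeta$. The expectation includes $B$ and all the randomness of the procedure.*

**Proof** Run the preprocessing loop on $T$ scenes, and identify the query with test number $\nu+1$. The index $\nu$ is independent of this run.

Let $\hat R(y)=\hat F(y)-\sum_jc_j(y)\hat G_j(y_j)$, with the true coefficients. Then
$$\|\hat R(y)-R(y)\|\le\tilde e(y):=e(y)+\frac1s\sum_je(y_j,B_{-j}),\qquad\mathbb E\,\tilde e(Y)\le\frac{2kC\varepsilon_0}s.$$
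Call the run *good* if all $T$ solver calls succeed and all $T$ scenes have $\tilde e\le\rho/n$. By Markov's inequality and the choice of $\varepsilon_0$, this has probability at least $1-2\xi$.

*A good run keeps fewer than $n$ scenes.* Suppose that it keeps $n$. The $2^n$ subset sums of their vectors $R$ lie in the ball of radius $2n/s$ of $W_0$. By comparing volumes, this ball holds at most $(1+4n/(s\rho))^{k+1}$ points at mutual distances above $\rho$. So two different subsets have sums within $\rho$ of each other.

Let $y$ be the last scene in their symmetric difference. Then $R(y)$ is within $\rho$ of a $\{0,\pm1\}$-combination of the vectors $R$ of earlier kept scenes. Replacing $R$ by $\hat R$ in these at most $n$ terms costs at most $\rho$. Hence $\hat R(y)$ was within $2\rho$ of $[\mathcal U]$ when $y$ was tested. Its estimated minimum was at most $3\rho$, a contradiction.

*The query is accurate.* In a good run, fewer than $n$ of the $T$ estimates therefore exceed $3\rho$. Outside a further event of probability $n/T\le\xi$, the query's estimate is at most $3\rho$. Its returned point then has value at most $5\rho$ in (5). Comparing with (4), the vector $\sum_j(\hat c_j-c_j)\hat G_j(Y_j)$ is within $6\rho$ of $W_0+\mathrm{span}\,\mathcal U$. Thus
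$$|\hat c_j-c_j|\;\mathrm{dist}(\hat G_j(Y_j),V_j)\le6\rho,\qquad V_j=W_0+\mathrm{span}\big(\mathcal U\cup\{\hat G_i(Y_i):i\ne j\}\big).$$

The space $V_j$ always has dimension at most $D$, and it is determined by the preprocessing and $Y_{-j}$. By (A1) and (A3), outside an event of probability $kC\delta\le\xi$, we have $\mathrm{dist}(p_j(Y_j),V_j)\ge\sigma$ for all $j$.

Since $G_j-a_jp_j\in W_0$ and $\|\hat G_j-G_j\|\le s\rho$, we get $\mathrm{dist}(\hat G_j,V_j)\ge s\sigma/2$. Hence $|\hat c_j-c_j|\le\xi$. On the exceptional events each error is at most $1/s$. The expected total is at most $k\xi+4k\xi/s\le\zeta$. □

### 5.3. Recovering the Alignments

We have $m_j=c_j\,a_jp_j$, so it remains to separate $a_jp_j$ from $G_j$. Run the procedure a second time, independently, with a base scene $B^\dagger$. This defines $a^\dagger$, $c^\dagger$ and $\hat c^\dagger$. Put $v_0^*=\mu$ and $v_i^*=a_i^\dagger(B_i)\,p_i(B_i)$. Then
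$$a_j(y_j)p_j(y_j)=G_j(y_j)-v_0^*-\sum_{i\ne0,j}c_i^\dagger(y_j,B_{-j})\,v_i^*.\tag{6}$$
For a given sentence, only $k+1$ numbers remain unknown, however many records there are.

For $v\in\mathbb R^{k+1}$, define
$$\psi_j=G_j(x|y_j)-v_0-\sum_{i\ne0,j}c_i^\dagger(y_j,B_{-j})\,v_i,$$
$$L(v;x,y)=\Big|F(x|y)-v_0-\sum_jc_j(y)\psi_j\Big|+\frac1s\sum_j[-\psi_j]_+.$$
Define $\hat\psi_j$ and $\hat L$ in the same way from $\hat F,\hat G,\hat c,\hat c^\dagger$. Both $L$ and $\hat L$ are convex in $v$. Let $b(x)=\hat F(x|B)/s$. The *box* of $x$ is $[0,b(x)]^{k+1}$, with $v_0$ fixed at zero in the complete regime.

**The algorithm.** After the two preprocessings, handle an input $(x,y)$ as follows.

1. Run $N=\lceil\zeta^{-2}\rceil$ steps of SGD, using fresh scenes and queries, on the function $v\mapsto\mathbb E\hat L(v;x,Y)-v_0/(2\kappa)$ over the box of $x$. The expectation is conditional on the preprocessings. Call the result $v(x)$.
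2. Query at $y$ and at the scenes $(y_j,B_{-j})$. Return $\hat m_0=v_0(x)$ and $\hat m_j=\hat c_j(y)[\hat\psi_j]_+$, evaluated at $v(x)$.

The scenes and queries of step 1 do not depend on the input. We regard them as drawn once, so that $v$ is a single random function of $x$.

**Proof of Theorem 5** The algorithm makes $O(T+kN)$ solver calls, each on at most $D$ vectors. It therefore takes $H^{O(1)}$ steps. We bound its error in three parts.

*Estimated coefficients.* Everywhere on the box of $x$, we have $|\hat\psi_j-\psi_j|\le\alpha_j(x)$ and $|\psi_j|\le\Psi_j(x)$, where
$$\alpha_j(x)=|\hat G_j-G_j|(x|Y_j)+b(x)\sum_i|\hat c_i^\dagger-c_i^\dagger|(Y_j,B_{-j}),$$
$$\Psi_j(x)=G_j(x|Y_j)+(1+1/s)\,b(x).$$
The scene $(Y_j,B_{-j})$ has law at most $CP$ and is independent of the second preprocessing. Since $\sum_xb(x)=1/s$, Lemma 6 gives $\mathbb E\sum_x\alpha_j(x)\le2C\zeta/s$. Also $\sum_x\Psi_j(x)\le2/s^2$.

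Uniformly over the box, both $|\hat L-L|$ and $\sum_j\big|\hat c_j[\hat\psi_j]_+-c_j[\psi_j]_+\big|$ are at most
$$\alpha(x)=|\hat F-F|(x|Y)+\sum_j\Big(|\hat c_j-c_j|\,\Psi_j(x)+\frac2s\,\alpha_j(x)\Big).$$
By Lemma 6 again,
$$\mathbb E\sum_x\alpha(x)\le6kC\zeta/s^2.\tag{7}$$

*Optimization.* Let $J_x(v)=\mathbb E_YL(v;x,Y)$. By (6), $J_x(v^*(x))=0$. Both penalized objectives are $3k/s^2$-Lipschitz in each coordinate of $v$.

Each $v_i^*$ is at most $F(B)/s$ coordinatewise. Projecting onto the boxes thus moves it by at most $e(B)/s$ in norm. This raises the true penalized objective, summed over $x$, by at most $6k^2\zeta/s^3$ in expectation.

The expected SGD error at $x$ is at most $6k^2b(x)/(s^2\sqrt N)$. These errors also sum to at most $6k^2\zeta/s^3$. Using (7) once at $v(x)$ and once at the projection of $v^*(x)$, we obtain
$$\mathbb E\Big[\sum_xJ_x(v(x))+\frac{\eta-\|v_0\|}{2\kappa}\Big]\le\frac{24k^2C\zeta}{s^3}.\tag{8}$$

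*Stability.* Fix the preprocessings and the function $v$. Set $r_0=v_0$ and $r_j=[\psi_j]_+/a_j$, which depends on the scene only through $y_j$. Then $m_j^r=c_j[\psi_j]_+$. Since $c_j\le1/s$, we have $t(r)\le\sum_xJ_x(v(x))$.

Put $\Gamma=t(r)+(\eta-\|r_0\|)/(2\kappa)$. We claim that $\Delta(m^r)\le2\kappa^2\Gamma$. If $\|r_0\|\le\eta$, this follows at once from (1). Otherwise, (1) gives
$$\|r_0\|-\eta\le\Delta(m^r)\le\kappa\,t(r),$$
so $\Gamma\ge t(r)/2$ and the claim follows again.

By (8), $\mathbb E\Delta(m^r)\le48\kappa^2k^2C\zeta/s^3$. By (7), passing from $m^r$ to $\hat m$ adds at most $6kC\zeta/s^2$. Therefore
$$\mathbb E\Delta(\hat m)\le54\kappa^2k^2C\zeta/s^3=\gamma.\qquad\square$$

By Lemma 1, the resulting aligner has expected regret at most $\gamma$ on every target task. It also gives a validation score for any other system, with expected bias at most $2\gamma$. Under our conditions, this answers the tuning question of Bordes et al. (2010).

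## 6. Comparison with Label Ranking

Our conditions do not imply coherence. Take field reports with two independent records, $\eta=0$ and $(\pi_1,\pi_2)=(1/4,3/4)$. Give the second record two extra fair bits that are never reported. Given any sentence, each value of $Y_1$ has probability at least $\frac34\,2^{-d}$, and each value of $Y_2$ at most $\frac7{16}\,2^{-d}$. Ranking by frequency always selects record 1 and errs with probability $3/4$. The Bayes error is $1/8$.

More generally, no way of processing sentence–record co-occurrences can replace Theorem 5.

**Proposition 7** *There are two true models satisfying (A1), (A2) and (A4) with absolute constants, and (A3) to any prescribed order, that have the same $P$ and the same laws of the pairs $(X,Y_j)$. Every rule for naming the gold record has regret at least $1/8$ under one of them.*

**Proof** Take field reports with two independent records and $\eta=0$. Add to record $j$ an independent fair sign $z_j$ that is never reported. Let $\pi_1=\frac12+\frac14z_1z_2$ in the first model and $\pi_1=\frac12-\frac14z_1z_2$ in the second. Then $C=1$ and $s=1/4$. Proposition 2(a) applies with $q=1/4$, and richness holds for $d$ large.

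In both models, the law of $X$ given $Y_j$ is the equal mixture of $p_j(Y_j)$ and the uniform law. So the laws of the pairs agree.

With probability $1/2$, the sentence is true of both records. On this event $F(x|y)=1/d$ in both models, so scenarios have the same law there. The posterior probability of $Z=1$ is $3/4$ in one model and $1/4$ in the other. Whichever record is named, the two conditional regrets sum to $1/2$. The two regrets therefore sum to at least $1/4$. □

## 7. Conclusion

When the language is rich and the problem with a known speaker is stable, learning to predict the text is enough to learn which record it describes. The alignments can be extracted in polynomial time from any accurate predictor, without coherence, a parametric speaker or any gold annotation.

The result is a reduction, and does not itself provide the predictor. It assumes that each sentence describes at most one record, and that mismatches occur independently of the scene. Its polynomial bounds are not tuned for practice. The algorithm uses richness of order $k^2\log H$, while order $4k$ suffices for transfer; whether this gap can be closed efficiently is open.
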